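# Gradient descent can fail robustly on infinitely deep ResNets with linear parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For infinitely deep Residual Networks (ResNets) whose blocks range over a smooth universal Reproducing Kernel Hilbert Space (RKHS), Barboni, Peyré and Vialard proved a local Polyak–Łojasiewicz inequality. The risk therefore has no spurious critical point, and gradient descent (GD) converges when the initial risk is small. The case of a large initial risk was left open. We show that, under their assumptions, global convergence is false even generically, in every dimension $q\ge2$ and for translation-invariant kernels. Our first result concerns blocks that are gradients of potentials in a sufficiently anisotropic Gaussian or smooth Matérn space. On an open set of interpolable datasets with clustered inputs, GD with any small step size, started anywhere near the identity map, ends up predicting the same value for all samples. The failure persists at large finite width with Random Fourier Features. Our second result concerns the standard blocks $W\varphi(z)$, for a constructed scalar kernel, identity readout and datasets with repeated labels. A fixed number of samples then prevents all the others from being learned. For both kernels, weight decay of any strength turns the trap into a local minimum. The isotropic scalar Gaussian kernel is not covered.

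## 1 Introduction

Convergence proofs for deep networks usually confine the parameters to a region where the model is nearly linear [5]. Outside this region, a common hope is that a landscape without spurious critical points is enough, at least for typical data and initializations. We test this hope on a model of ResNets where the landscape property is a theorem.

**RKHS parameterization.** In the limit of infinite depth, a ResNet becomes a Neural ODE [4]. Barboni, Peyré and Vialard [1] study the case where each block is linear in its trained weights. We use their model with the identity as input embedding.

**Definition 1 (RKHS-NODE).** Let $V$ be an RKHS of vector fields on $\mathbb R^q$ with kernel $K$, and let $B$ be the projection on the first $d'\le q$ coordinates. For $v\in L^2([0,1],V)$ and $x\in\mathbb R^q$, the output is $F(v,x)=Bz_1$, where
$$\partial_tz_t=v_t(z_t),\qquad z_0=x .$$

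**Supervised learning.** Given distinct inputs $x^i$ and labels $y^i$, the risk and the GD iterates are
$$L(v)=\frac1{2N}\sum_{i=1}^N|F(v,x^i)-y^i|^2,\qquad v^{k+1}=v^k-\eta\nabla L(v^k).$$
The analysis of [1] rests on two assumptions.

**Assumption 1 (admissibility).** $V$ embeds continuously in $W^{2,\infty}$.

**Assumption 2 ($N$-universality).** The matrices $(K(z^i,z^j))_{i,j\le N}$ are uniformly bounded. For each $\delta>0$, they are uniformly positive definite over $\delta$-separated configurations.

Under these assumptions, [1, Property 2] gives a local Polyak–Łojasiewicz (PL) inequality. For each $R$ there is $m(R)>0$ such that
$$\|\nabla L(v)\|^2\ge 2m(R)L(v)\qquad\text{whenever }\|v\|\le R. \tag{1}$$

**The question.** By (1), a descent method can fail only by escaping to infinity. The authors of [1] exclude this for a small initial risk. They note that training often succeeds without that condition, and pose its explanation in a general setting as an open problem.

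Some failures are elementary: two points on a line of symmetry cannot exchange their positions. For $q\ge2$, however, this obstruction disappears under small perturbations. The natural conjecture is therefore that GD minimizes the risk for generic data and generic initializations. We disprove it.

## 2 Related works and contributions

**Convergence at infinite depth.** The local theory of [1] was extended to trained hidden layers in [13] and to mean-field blocks in [2]. The works [11, 7] prove optimality of the limit, assuming that training converges. With regularization, [9] proves convergence to a critical point and [6] proves generic local PL inequalities. Global rates for linear ResNets are obtained in [20], under a condition on conserved quantities and an a priori bound. Gassiat and Suciu [8] identify escape to infinity as a central obstacle for gradient flows on control spaces. They exclude it for elliptic systems and, with rough initialization, for step-two nilpotent ones.

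**Failures of convergence.** For linear ResNets started at the identity, failures with symmetric targets are given in [3]. Local minima can be moved to infinity by an artificial reparameterization [17], and open sets of divergent, suboptimal trajectories are found in [21] for other families of networks. We know of no earlier failure under Assumptions 1 and 2, with $q\ge2$, that survives perturbation of the inputs and of the initialization.

**Contributions.** Section 3 gives a criterion for a stable trap at infinity. We verify it in two settings.

- Section 4 treats gradient blocks with anisotropic kernels. The failure holds on an open set of inputs, labels and initializations, with any number of hidden channels, although zero risk is attained elsewhere.
- Section 5 treats blocks $W\varphi(z)$ with the Frobenius metric, for $B=\mathrm{Id}$ and repeated labels. The RKHS can be a Sobolev space with an equivalent translation-invariant norm.

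Our Lyapunov function is inspired by the normalized margin of homogeneous networks [12, 10]. Here there is no homogeneity. Its role is played by a sharp bound on how fast a vector field of unit norm can contract a cluster.

**Notations.** We write $|\cdot|$ for finite-dimensional norms, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2([0,1],V)$. The index $\perp$ selects the coordinates $2,\dots,q$.

There are two small parameters: $\epsilon$, chosen first, and the cluster size $\rho$. Constants $C$ depend on neither, whereas $C_\epsilon$ and $c_\epsilon>0$ may depend on $\epsilon$. The symbol $o(1)$ refers to $\rho\to0$ with $\epsilon$ fixed. All estimates are uniform in $v$ and over the datasets considered.

## 3 Analysis of divergence for overparameterized models

### 3.1 A trapping property

Let $V$ have a translation-invariant kernel and embed continuously in $C_b^3$. Consider a family of datasets of fixed size, indexed by $\rho$, together with:

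- a field $w\in V$ of unit norm;
- a position $\zeta_t\in\mathbb R^q$, given by a fixed affine function of the data trajectories $(z^i_t)_i$;
- a level $L_\infty\in(0,C]$, a scale $E_0\in(0,1]$ and an exponent $p\in\{1,2\}$.

Put $\bar w_t=w(\cdot-\zeta_t)$, so that $\|\bar w\|=1$. Define
$$\tau=\|v\|,\qquad \mathsf d=\tau-\langle v,\bar w\rangle,\qquad E=L-L_\infty,\qquad \mathcal F=\tau+\frac1p\log\frac E{E_0}.$$
The defect $\mathsf d\ge0$ is continuous in $v$. It measures how far $v$ is from a multiple of $w$ that follows the data. The function $\mathcal F$, defined when $E>0$, compares the norm spent with the decrease of the excess risk.

For $v\neq0$ and $E>0$, let
$$\hat v=v/\tau,\qquad h=\hat v-\bar w,\qquad g=-\frac{\nabla L}{pE},\qquad f=g-\bar w .$$
We relabel depth by $s=\tau t\in[0,\tau]$, so that the forward equation reads $z'=\hat v_s(z)$. The symbols $(\cdot,\cdot)$, $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$ refer to Lebesgue spaces on $[0,\tau]$. Thus $(u,\tilde u)=\tau\langle u,\tilde u\rangle$, and
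$$\mathsf d=\tfrac12|h|_2^2=-(\bar w,h),\qquad(\bar w,\hat v)=\tau-\mathsf d. \tag{2}$$

**Definition 2 (trapping property).** The family is *trapping* if the following hold for some $\epsilon\in(0,1)$ and all small $\rho$.

**(T0)** If $\|v\|=O(\rho^2)$, then $\mathcal F=o(1)$.

**(T1)** If $\mathsf d\le\epsilon^2$, then $E>0$ and $\mathcal F\ge\mathsf d/2-o(1)$. Along each data trajectory, the Jacobian of the flow satisfies $|J_{s_0\to s}|\le Ce^{-(s-s_0)/2}$ for $s_0\le s$.

Whenever $\mathsf d\le\epsilon^2$, $\mathcal F\le1$ and $\tau\ge\epsilon^2/16$, we also require:

**(T2)** $\mathcal F\le C_\epsilon(|f|_2+|h|_2)+o(1)$.

**(T3)** There is a field $u\in L^2([0,\tau],V)$ such that
$$|h+u|_2\le\tfrac{11}{10}|h|_2+o(1),\qquad (f,\bar w+u)\ge-\tfrac1{20}|h|_2^2-o(1)(1+|f|_2).$$

### 3.2 Divergence result

**Theorem 1.** *Consider a trapping family and a small enough $\rho$. There is $\eta_0>0$ such that, for every dataset of index $\rho$, every $0<\eta\le\eta_0$ and every $\|v^0\|\le\rho^2$:*

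*(i) $L(v^k)>L_\infty$ for all $k$.*

*If Assumption 2 holds, then moreover:*

*(ii) $\|v^k\|\to\infty$ and $L(v^k)\to L_\infty$;*

*(iii) for every $\alpha>0$, the function $L+\alpha\|\cdot\|^2$ has a local minimizer at which $L>L_\infty$.*

The proof, in Appendix A, shows that $\mathcal F$ cannot cross the level $\epsilon^2/4$. For $B=\mathrm{Id}$, the function in (iii) is the landmark matching energy of diffeomorphic registration [19]. In our examples $\inf L=0$, so these local minimizers are spurious for all small $\alpha$.

## 4 Failure with gradient residuals: from infinite to finite width

For a probability measure $\mu$ on $\mathbb R^q$, consider the kernel
$$K(z,z')=\int\omega\omega^\top\cos\langle\omega,z-z'\rangle\,d\mu(\omega). \tag{3}$$
Its RKHS consists of the gradients of the potentials in the scalar RKHS with frequency distribution $\mu$. Such curl-free fields are used in shape analysis [14] and in normalizing flows [15].

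We take $\mu$ to be the law of $(\omega_1,\sigma\omega_2,\dots,\sigma\omega_q)$, where $\omega$ has a rotation-invariant density and a finite eighth moment. This includes Gaussian potentials, with kernel $\exp(-(z_1^2+\sigma^2|z_\perp|^2)/2)$, and Matérn potentials of smoothness greater than $4$.

**Theorem 2.** *Let $q\ge2$, $1\le d'\le q$, $N\ge2$ and $\sigma>\sqrt3$. The kernel (3) satisfies Assumptions 1 and 2. Fix real numbers $\mathsf x_1<\dots<\mathsf x_N$ and $\mathsf y_1>\dots>\mathsf y_N$ with $\sum_i\mathsf y_i=0$. For small $\rho$, consider the open set of datasets*
$$|x^i-\rho\,\mathsf x_ie_1|<\rho^2,\qquad|y^i-\mathsf y_ie_1|<\rho .$$
*Each of them admits a parameter of zero risk. Nevertheless, conclusions (i)–(iii) of Theorem 1 hold with*
$$L_\infty=\frac1{2N}\sum_i|y^i-\bar y|^2,\qquad\bar y=\frac1N\sum_iy^i,$$
*and $F(v^k,x^i)\to\bar y$ for every $i$.*

*Sketch of proof.* The inputs are in the wrong order along $e_1$, so GD contracts this direction. The field that does so most cheaply contracts the transverse directions $\sigma^2/3$ times faster. For $\sigma^2>3$, this keeps the cluster aligned with $e_1$ and prevents it from turning around. The full proof is in Appendix C. ∎

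At finite width, draw $\omega^1,\omega^2,\dots$ independently from $\mu$ and use the Random Fourier Features [22]
$$v_t(z)=r^{-1/2}\sum_{j\le r}\omega^j\big(W^{j,1}_t\cos\langle\omega^j,z\rangle+W^{j,2}_t\sin\langle\omega^j,z\rangle\big).$$
Euclidean GD on $W$ is GD for the kernel (3) of the empirical measure of the frequencies.

**Corollary 1 (finite width).** *Fix a small enough $\rho$ and a dataset as in Theorem 2. Almost surely, for all large $r$, the model of width $r$ has a parameter of zero risk and satisfies conclusion (i) of Theorem 1.*

## 5 Failure with scalar kernels

Blocks $W\varphi(z)$ with the Frobenius metric correspond to scalar kernels. We now construct a trap for a kernel $K(z,z')=\chi(z-z')\mathrm{Id}$.

Let $\chi_0$ be a radial positive definite $C^8$ function supported in the unit ball, normalized by $\nabla^2\chi_0(0)=-q\,\mathrm{Id}$. For an integer $n\ge2$, put $c_0=0$ and $c_l=3^{l+1}e_1$ for $1\le l\le n$. Define
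$$\chi(z)=\sqrt n\,\chi_0(z)+4\Gamma\sum_{\varsigma\in\{-1,0,1\}^n}4^{-\sum_l|\varsigma_l|}\,\chi_0\Big(z-\sum_l\varsigma_lc_l\Big),\qquad\Gamma=\frac{4(n-\sqrt n)}{n+15}. \tag{4}$$
Its Fourier transform involves a Riesz product:
$$\hat\chi(\omega)=\hat\chi_0(\omega)\Big[\sqrt n+4\Gamma\prod_{l=1}^n\big(1+\tfrac12\cos\langle\omega,c_l\rangle\big)\Big].$$
The bracket is bounded above and away from zero. Hence $\chi$ and $\chi_0$ define the same RKHS, with equivalent norms.

Let $\mathsf x_0,\dots,\mathsf x_q\in\mathbb R^q$ be the vertices of a regular simplex, with $\sum_j\mathsf x_j=0$ and $\sum_j\mathsf x_j\mathsf x_j^\top=\mathrm{Id}$.

**Theorem 3.** *Let $q\ge2$ and $B=\mathrm{Id}$, and let $n$ be large enough, depending only on $q$ and $\chi_0$. The kernel (4) satisfies Assumptions 1 and 2. For $N_0\ge2$ and small $\rho$, consider any dataset of size $N=N_0+n(q+1)$ made of:*

- *for each $1\le l\le n$, inputs $x^{l,0},\dots,x^{l,q}$ with $|x^{l,j}-c_l-\rho\,\mathsf x_j|<\rho^2$, sharing one label $y^l$ with $|y^l-c_l|<\rho^2$;*
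- *$N_0$ distinct inputs with $|x^{0,j}|<\rho^3$, whose labels $y^{0,j}$ lie in the unit ball, are not all equal, and have a mean $y^0$ with $|y^0|<\rho^2$.*

*Then $\inf L=0$. Nevertheless, conclusions (i)–(iii) of Theorem 1 hold with*
$$L_\infty=\frac1{2N}\sum_j|y^{0,j}-y^0|^2,$$
*and $F(v^k,x^{0,j})\to y^0$ for every $j$.*

*Sketch of proof.* A diffeomorphism cannot merge two points, so GD contracts each of the $n$ classes forever. Their diameters behave like $e^{-\tau}$ and their contribution to the risk like $e^{-2\tau}$. Through the kernel, these contractions add up at the origin, where the remaining inputs are contracted like $e^{-\Gamma\tau}$, with $\Gamma$ close to $4$. The gradient that would separate those inputs is then of order $e^{-\Gamma\tau}$ and never catches up. This is a permanent form of the gradient starvation described in [16]. The full proof is in Appendix D. ∎

**Remark 1.** If $\chi_0$ is the Wendland function of class $C^{2m}$, $m\ge4$, then $V=H^{m+(q+1)/2}$ with an equivalent norm [18, Theorem 10.35]. This is one of the Matérn spaces of [1], so the risk is the same function on the same space. A generic convergence theorem for the Matérn kernel that covers these datasets must therefore use a property that is lost under equivalent translation-invariant scalar norms.

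## 6 Conclusion

Admissibility and universality remove all spurious critical points of RKHS-NODE, but they do not remove stable traps at infinity. Under these assumptions alone, the smallness condition of [1] cannot be replaced by genericity of the data, a random initialization or a smaller step size.

Our datasets have tightly clustered inputs, and we do not estimate how often such traps occur on real data. Theorem 2 uses a matrix-valued kernel. Theorem 3 uses a constructed kernel and repeated labels, for which the infimum of the risk is not attained. We leave open both the isotropic scalar Gaussian and Matérn kernels, and the case of scalar kernels with distinct generic labels.

## References

[1] R. Barboni, G. Peyré, F.-X. Vialard. On global convergence of ResNets: from finite to infinite width using linear parameterization. NeurIPS, 2022.

[2] R. Barboni, G. Peyré, F.-X. Vialard. Understanding the training of infinitely deep and wide ResNets with conditional optimal transport. arXiv:2403.12887.

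[3] P. Bartlett, D. Helmbold, P. Long. Gradient descent with identity initialization efficiently learns positive definite linear transformations by deep residual networks. ICML, 2018.

[4] R. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud. Neural ordinary differential equations. NeurIPS, 2018.

[5] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[6] S. Daudin, F. Delarue. Genericity of Polyak–Lojasiewicz inequalities for entropic mean-field neural ODEs. arXiv:2507.08486.

[7] Z. Ding, S. Chen, Q. Li, S. Wright. Overparameterization of deep ResNet: zero loss and mean-field analysis. JMLR, 2022.

[8] P. Gassiat, F. Suciu. A gradient flow on control space with rough initial condition. arXiv:2407.11817.

[9] N. Isobe. A convergence result of a continuous model of deep learning via a Łojasiewicz–Simon inequality. arXiv:2311.15365.

[10] Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.

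[11] Y. Lu, C. Ma, Y. Lu, J. Lu, L. Ying. A mean field analysis of deep ResNet and beyond. ICML, 2020.

[12] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

[13] P. Marion, Y.-H. Wu, M. Sander, G. Biau. Implicit regularization of deep residual networks towards neural ODEs. arXiv:2309.01213.

[14] M. Micheli, J. Glaunès. Matrix-valued kernels for shape deformation analysis. arXiv:1308.5739.

[15] D. Onken, S. Wu Fung, X. Li, L. Ruthotto. OT-Flow: fast and accurate continuous normalizing flows via optimal transport. AAAI, 2021.

[16] M. Pezeshki et al. Gradient starvation: a learning proclivity in neural networks. NeurIPS, 2021.

[17] J. Sohl-Dickstein, K. Kawaguchi. Eliminating all bad local minima from loss landscapes without even adding an extra unit. Preprint, 2019.

[18] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

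[19] L. Younes. *Shapes and Diffeomorphisms*. Springer, 2010.

[20] S. Zhang, G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356.

[21] Divergence of learning dynamics and compactification on quiver moduli. arXiv:2612.22491.

[22] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.

## A Proof of Theorem 1

**Smoothness.** Suppose $\mathsf d\le\epsilon^2$ and $\mathcal F\le1$, and let $\|u\|=1$. We use the original depth variable. By (T1) and Cauchy–Schwarz, the first variation
$$\delta z_t=\int_0^tJ_{t'\to t}\,u_{t'}(z_{t'})\,dt'$$
is bounded by $C(1+\tau)^{-1/2}$. The second variation of $z_1$ is
$$\int_0^1J_{t\to1}\big(D^2v_t[\delta z_t,\delta z_t]+2Du_t\,\delta z_t\big)\,dt .$$
It is bounded by $C/(1+\tau)$, because $\int_0^1e^{-\tau(1-t)/2}\|v_t\|_V\,dt\le2+|h|_2$. Since $L\le C$, we get
$$\|\nabla L\|\le C,\qquad\|\nabla^2L\|\le C/(1+\tau). \tag{5}$$

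**Dissipation.** We have $\nabla\mathcal F=\hat v-g$. Put $\mathcal D=-\langle\nabla\mathcal F,g\rangle$. By (2), for any $u$,
$$\tau\mathcal D=(\bar w+f,f-h)=|f|_2^2+\tfrac12|h|_2^2-(f,h+u)+(f,\bar w+u).$$
Suppose $\mathsf d\le\epsilon^2$, $\epsilon^2/8\le\mathcal F\le1$ and $\tau\ge\epsilon^2/16$. Take $u$ from (T3) and use $\frac{11}{10}ab\le\frac34a^2+\frac{121}{300}b^2$. This gives
$$\tau\mathcal D\ge\tfrac15|f|_2^2+\tfrac1{25}|h|_2^2-o(1).$$
By (T2), $|f|_2+|h|_2\ge c_\epsilon$. Also $\|g\|^2\le2+2|f|_2^2/\tau\le C_\epsilon(1+|f|_2^2)$. For small $\rho$ we conclude that
$$\mathcal D\ge c_\epsilon\|g\|^2/\tau. \tag{6}$$

**Proof of (i).** Join consecutive iterates by segments. At $v^0$ we have $\mathsf d\le2\rho^2$ and $\mathcal F=o(1)$. By (T1) and continuity, $\mathsf d$ stays below $\epsilon^2$ and $E$ stays positive as long as $\mathcal F\le\epsilon^2/4$.

Suppose that $\mathcal F$ first reaches $\epsilon^2/4$ at the point $v^*=v^k-\eta'\nabla L(v^k)$, with $0<\eta'\le\eta$. For small $\eta$, (5) shows that $E$ is nonincreasing along the path up to $v^*$. Therefore
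$$\mathcal F(v^k)\ge\epsilon^2/4-C\eta\ge\epsilon^2/8,\qquad\|v^k\|\ge\mathcal F(v^k)-\mathcal F(v^0)\ge\epsilon^2/16 ,$$
and (6) applies at $v^k$.

Write $v^*=v^k+\kappa g$, where $\kappa=\eta'pE\le C\eta$ and all quantities are evaluated at $v^k$. Using (5) and $\log(1+x)\le x$,
$$\frac1p\log\frac{E(v^*)}{E}\le-\kappa\|g\|^2+\frac{C\kappa\eta}{\tau}\|g\|^2,\qquad\|v^*\|-\tau\le\kappa\langle g,\hat v\rangle+\frac{\kappa^2}{2\tau}\|g\|^2 .$$
Summing, $\mathcal F(v^*)-\mathcal F(v^k)\le\kappa(-\mathcal D+C\eta\|g\|^2/\tau)$. By (6) this is nonpositive for small $\eta$, a contradiction. The whole path therefore satisfies $\mathsf d<\epsilon^2$, $\mathcal F<\epsilon^2/4$ and $E>0$.

**Proof of (ii).** By (5), $\sum_k\|\nabla L(v^k)\|^2<\infty$. Since $L(v^k)>L_\infty>0$, inequality (1) allows only finitely many iterates in each ball. Thus $\|v^k\|\to\infty$, and $E(v^k)\le E_0e^{p(1-\|v^k\|)}\to0$.

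**Proof of (iii).** If $v_j\rightharpoonup v$ weakly, the functions $t\mapsto\int_0^t(v_j-v)(z^i)$ are equicontinuous and tend to zero pointwise. By Grönwall's lemma, the trajectories converge uniformly. Hence $L$ converges and $\bar w$ converges strongly. The set $\{\mathsf d\le\epsilon^2\}$ is therefore weakly sequentially closed, and $L+\alpha\|\cdot\|^2$ attains its minimum on it.

A point with $\mathsf d=\epsilon^2$ has $\mathcal F>\epsilon^2/4$ by (T1). The path above, started from $0$, contains a point with the same norm and $\mathcal F<\epsilon^2/4$, hence with smaller risk. The minimum thus lies in the open set $\{\mathsf d<\epsilon^2\}$, where $E>0$. ∎

## B Preliminary estimates

From now on we assume $\mathsf d\le\epsilon^2$ and set $\theta_s=\|h_s\|_V$, so that $|\theta|_2=|h|_2\le\sqrt2\,\epsilon$.

The symbol $\mathcal N$ denotes a function of $s$ whose $L^1$ and $L^2$ norms are both $o(1)$. An example is $\rho(1+s)e^{-s/2}(1+\theta_s)$.

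A dot denotes the derivative with respect to $\hat v$ in a given direction $u$, the interval $[0,\tau]$ being fixed. Thus
$$\dot z'=D\hat v(z)\dot z+u(z),\qquad\dot z_0=0,\qquad\dot E=-pE\,(g,u). \tag{7}$$
We write $\tau_1=\min(1,\tau)$. If $u$ is supported in $[\tau-\tau_1,\tau]$, then (7) gives
$$|\dot E|\le pE\,(1+|f|_2)\,|u|_2. \tag{8}$$

**Lemma 1.** *Fix $a>\tilde a>0$. Let $y\ge0$ satisfy $y'\le(-a+C\theta+C\epsilon+o(1))\,y+\psi$ with $\psi\ge0$. For small $\epsilon$ and $\rho$,*
$$y_s\le2e^{-\tilde as}y_0+2\int_0^se^{-\tilde a(s-s_0)}\psi_{s_0}\,ds_0,\qquad|y|_\infty+|y|_2\le C(y_0+|\psi|_2).$$
*The same holds from any initial depth.*

*Proof.* Cauchy–Schwarz gives $\int_{s_0}^s\theta\le\epsilon(1+s-s_0)$. Apply Grönwall's lemma, then Young's convolution inequality. ∎

**Lemma 2.** *The spaces of Theorems 2 and 3 embed in $C^3_b$ and satisfy Assumption 2. For $q\ge2$, any configuration of distinct points can be sent to any other by some $v$.*

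*Proof.* The embedding holds because $K$ is translation invariant and of class $C^6$.

The quadratic form of a kernel matrix is the integral of $|\sum_i\langle p^i,\omega\rangle e^{\mathrm i\langle\omega,z^i\rangle}|^2$, or of $|\sum_ip^ie^{\mathrm i\langle\omega,z^i\rangle}|^2$, against a nonzero absolutely continuous positive measure. For distinct points and $(p^i)\ne0$, the integrand is analytic and not identically zero. The form is thus positive definite.

From any sequence of $\delta$-separated configurations, extract a subsequence along which each difference $z^i-z^j$ converges or tends to infinity. Since $K$ vanishes at infinity, the limit matrix is block diagonal with positive definite blocks. This proves Assumption 2.

Finally, for $q\ge2$, two configurations are joined by a smooth path without collision. The minimal-norm interpolation of its velocities defines $v$. ∎

## C Proofs of Section 4

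By Lemma 2 and Theorem 1, it suffices to verify Definition 2 and to identify the limit of the outputs.

### C.1 The contracting field

Multiplying $K$ by a constant only rescales the norm and the step size, so we normalize $\int\omega_1^4\,d\mu=1$. Then
$$T:=\int\omega_1^2\,\omega\omega^\top d\mu=\begin{pmatrix}1&0\\0&\Gamma\end{pmatrix},\qquad\gamma:=\Gamma-\mathrm{Id}\succ0. \tag{9}$$
Indeed, rotation invariance gives $\Gamma=(\sigma^2/3)\mathrm{Id}$. Besides smoothness, we use only (9) and the invertibility of $K(0,0)$.

Every $u\in V$ has a symmetric Jacobian. The functionals $u\mapsto\partial_iu^j(0)$ have Gram tensor $\int\omega^{\otimes4}d\mu$ and are orthogonal to the evaluations at $0$.

Let $w$ be the Riesz representative of $u\mapsto-\partial_1u^1(0)$. For $\beta\in\mathbb R^{q-1}$, let $R\beta$ represent $u\mapsto\langle\Gamma^{-1}\beta,\partial_1u^\perp(0)\rangle$. Then
$$\|w\|_V=1,\quad w(0)=0,\quad Dw(0)=-T,$$
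$$R\beta\perp w,\quad R\beta(0)=0,\quad\partial_1(R\beta)(0)=(0,\beta),\quad\|R\beta\|_V^2=\beta^\top\Gamma^{-1}\beta=:|\beta|_\Gamma^2 .$$

We take $\zeta=z^1$ and $p=1$. With $\xi^i=z^{i+1}-z^i$, summation by parts gives $E=E_1+E_2$, where
$$E_1=\sum_{i<N}\langle b^i,\xi^i_\tau\rangle,\qquad b^i=\frac1NB^\top\sum_{j\le i}(y^j-\bar y),\qquad E_2=\frac1{2N}\sum_i|Bz^i_\tau-\bar y|^2 .$$
Here $b^i=\mathsf b_ie_1+O(\rho)$, with $\mathsf b_i=N^{-1}\sum_{j\le i}\mathsf y_j>0$. We set $E_0=\rho\sum_i\mathsf b_i(\mathsf x_{i+1}-\mathsf x_i)$.

If $\|v\|=O(\rho^2)$, the points move by $O(\rho^2)$, so $E=E_0+O(\rho^2)$. This is (T0).

### C.2 Proof of (T1)

Let $\Delta=\sum_i|\xi^i|$. We have $(\xi^i)'=M^i\xi^i$, where $M^i$ is the average of $D\hat v$ on the segment $[z^i,z^{i+1}]$. This matrix is symmetric, and
$$M^i=-T+Dh(z^1)+O\big((1+\theta)\Delta\big).$$
The same expansion holds for $D\hat v(z^i)$. Lemma 1, applied as long as $\Delta\le\sqrt\rho$, gives $\Delta_s\le C\rho e^{-s/2}$ on all of $[0,\tau]$. It also gives the Jacobian bound in (T1).

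Put $\beta_s=\partial_1h_s^\perp(z^1_s)$, and let $a$ solve $a'=-\gamma a+\beta$ with $a_0=0$. Then $|a|_\infty+|a|_2\le C|h|_2$. Substituting $\beta=a'+\gamma a$, and using that $\gamma$ commutes with $\Gamma$, we get
$$(\beta,a)\ge(\gamma a,a)\ge0,\qquad\int_0^\tau|\beta|_\Gamma^2\ge\int_0^\tau|\gamma a|_\Gamma^2. \tag{10}$$

Write $\xi^i=e^{\lambda^i}(1,a^i)$, so that $a^i_0=O(\rho)$. As long as $|a^i|\le1$,
$$\begin{aligned}(\lambda^i)'&=M^i_{11}+\langle M^i_{\perp1},a^i\rangle=-\langle\bar w_s,\hat v_s\rangle_V+\langle\beta,a^i\rangle+\mathcal N,\\(a^i)'&=M^i_{\perp1}+M^i_{\perp\perp}a^i-(\lambda^i)'a^i=-\gamma a^i+\beta+O(\theta|a^i|)+\mathcal N.\end{aligned}\tag{11}$$
Lemma 1 yields $|a^i-a|_\infty+|a^i-a|_2\le C\epsilon|h|_2+o(1)$. In particular, $|a^i|$ never reaches $1$. Integrating the first equation and using (2),
$$\lambda^i_\tau-\lambda^i_0=-\tau+\mathsf d+(\beta,a)+O(\epsilon|h|_2^2)+o(1).$$
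Moreover $\langle b^i,\xi^i\rangle=\mathsf b_ie^{\lambda^i}(1+o(1))$. By (10), for small $\epsilon$,
$$\mathsf d/2-o(1)\le\tau+\log(E_1/E_0)\le C|h|_2^2+o(1),\qquad\Delta_\tau\le CE_1. \tag{12}$$
Since $E_2\ge0$, this proves (T1).

### C.3 Proof of (T2)

Assume now $\mathcal F\le1$ and $\tau\ge\epsilon^2/16$. Then $E\le C\rho e^{-\tau}$, so $(1+\tau)\sqrt E=o(1)$.

Let $\mathsf r=Bz^1_\tau-\bar y$. Consider the direction supported in $[\tau-\tau_1,\tau]$ and given there by
$$u_s=\tau_1^{-1}K(\cdot,z^1_s)\,K(0,0)^{-1}J_{s\to\tau}^{-1}B^\top\mathsf r,$$
where $J$ is taken along $z^1$. It satisfies $|u|_2\le C_\epsilon|\mathsf r|$ and $\dot z^1_\tau=B^\top\mathsf r$.

On this interval $\int\|\hat v_s\|_V\,ds\le C$, so Grönwall's lemma gives $|\dot\xi^i_\tau|\le C_\epsilon\Delta_\tau|\mathsf r|$. Hence $\dot E\ge|\mathsf r|^2-C_\epsilon E|\mathsf r|$, and (8) gives $|\mathsf r|\le C_\epsilon E(1+|f|_2)$. We also have $|\mathsf r|\le C\sqrt E$. Consequently
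$$E_2\le C(|\mathsf r|^2+\Delta_\tau^2)\le C_\epsilon E^{3/2}(1+|f|_2). \tag{13}$$
If $|f|_2\le1$, then $E=E_1(1+o(1))$ and (T2) follows from (12). Otherwise (T2) follows from $\mathcal F\le1$.

### C.4 Proof of (T3)

Let $\nu=\gamma a-\beta$ and $u_s=(R\nu_s)(\cdot-z^1_s)$. Then $(\bar w,u)=0$ and
$$\|h_s+u_s\|_V^2=\theta_s^2+|\gamma a_s|_\Gamma^2-|\beta_s|_\Gamma^2 .$$
By (10), $|h+u|_2\le|h|_2$.

Take variations in the direction $\bar w+u$. This field vanishes at $z^1$, so $\dot z^1=0$. As long as $|\dot\lambda^j_s+s|\le1$ and $|\dot a^j_s|\le1$ for all $j$, we have $|\dot z^j|\le C(1+s)\Delta$. It follows that $\dot M^i=-T+Du(z^1)+\mathcal N$. Differentiating the exact equalities in (11),
$$\begin{aligned}(\dot\lambda^i)'&=-1+\langle\nu,a^i\rangle+\langle\beta,\dot a^i\rangle+\mathcal N,\\(\dot a^i+a)'&=-\gamma(\dot a^i+a)+\gamma(a-a^i)+O\big(|\nu||a^i|+\theta|\dot a^i|\big)+\mathcal N .\end{aligned}$$
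Lemma 1 gives $|\dot a^i+a|_\infty+|\dot a^i+a|_2\le C\epsilon|h|_2+o(1)$. The first equation then gives $|\dot\lambda^i_s+s|\le C\epsilon^2+o(1)$. The provisional bounds therefore hold up to $s=\tau$, and by (10),
$$\dot\lambda^i_\tau=-\tau+(\gamma a,a)-2(\beta,a)+O(\epsilon|h|_2^2)+o(1)\le-\tau+C\epsilon|h|_2^2+o(1).$$

Since $b^i_\perp=O(\rho)$, we have $\dot E_1=\sum_i\langle b^i,\xi^i_\tau\rangle(\dot\lambda^i_\tau+o(1))$. Also $|\dot E_2|\le C\sqrt E\,(1+\tau)\Delta_\tau=o(1)E$. By (7) and (13),
$$(g,\bar w+u)=-\dot E/E\ge\tau-C\epsilon|h|_2^2-o(1)(1+|f|_2).$$
Subtracting $(\bar w,\bar w+u)=\tau$ proves (T3) for small $\epsilon$.

Along GD we have $E_2\le E\to0$, so all outputs tend to $\bar y$. The labels are distinct, so Lemma 2 provides a parameter of zero risk. This proves Theorem 2. ∎

### C.5 Proof of Corollary 1

Almost surely, the moments of order at most $8$ of the empirical measure $\mu_r$ converge to those of $\mu$, and the kernels converge locally uniformly.

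On the unit sphere, the tangential part of $e\mapsto\int\langle e,\omega\rangle^3\omega\,d\mu$ vanishes at $e_1$. Its derivative there is $3\Gamma-\mathrm{Id}$, which is invertible. By the implicit function theorem, the corresponding field for $\mu_r$ has a zero $e^{(r)}\to e_1$. After normalization, (9) therefore holds for $\mu_r$ in an orthonormal basis starting with $e^{(r)}$. The gap $\gamma$, the $C^3_b$ embedding constant and $K(0,0)^{-1}$ are controlled uniformly for large $r$.

Once $|e^{(r)}-e_1|\le\rho$, we have $x^i=\rho\,\mathsf x_ie^{(r)}+O(\rho^2)$ and $b^i=\mathsf b_ie^{(r)}+O(\rho)$. These relations, $\bar y=O(\rho)$ and $BB^\top=\mathrm{Id}$ are all that C.1–C.4 use about the data. Hence Theorem 1(i) applies.

Finally, fix a collision-free path from $(x^i)$ to $(B^\top y^i)$. For large $r$, the kernel matrices are invertible along it. This gives a parameter of zero risk, as in Lemma 2. ∎

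## D Proof of Theorem 3

We again verify Definition 2. Constants $C_*$ depend only on $q$ and $\chi_0$, whereas $C$ may depend on $n$ and $N$. We choose $n$, then $\epsilon$, then $\rho$. In particular, we assume $3.5\le\Gamma\le4$.

The symbol $\mathcal R$ denotes a quantity bounded in absolute value by
$$(C_*n^{-1/4}+C\epsilon)|h|_2^2+o(1).$$
Only finitely many such quantities occur, so our choices ensure $|\mathcal R|\le|h|_2^2/20+o(1)$.

### D.1 The contracting field

By uniqueness of balanced ternary expansions, $\chi(c_l-c_{l'}+x)=G_{ll'}\chi_0(x)$ for $|x|<2$. The diagonal entries of $G$ equal $\sqrt n+4\Gamma$. For distinct $l,l'\ge1$, we have $G_{0l}=\Gamma$ and $G_{ll'}=\Gamma/4$. By the choice of $\Gamma$, the block $(G_{ll'})_{l,l'\ge1}$ has row sums $n$, and $n$ is its largest eigenvalue.

Set $S_0=\Gamma$ and $S_l=1$ for $l\ge1$. The field $w=\frac1{nq}\sum_{l\ge1}\nabla\chi(\cdot-c_l)$ satisfies
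$$\langle w,u\rangle_V=-\frac1{nq}\sum_{l\ge1}\operatorname{div}u(c_l),\qquad w(c_l+x)=\frac{S_l}q\nabla\chi_0(x)=-S_lx+O(|x|^3). \tag{14}$$
In particular $\|w\|_V=1$. The eigenvalue bound, applied to each second partial derivative, gives
$$\frac1n\sum_{l\ge1}|D^2u(c_l)|^2\le C_*\|u\|_V^2. \tag{15}$$

For $\beta=(\beta_l)_{0\le l\le n}$, let $R\beta$ be the field of minimal norm with values $\beta_l$ at $c_l$. For small $x$ we have $R\beta(c_l+x)=\beta_l\chi_0(x)/\chi_0(0)$, so $R\beta\perp w$.

Put $\bar\beta=\frac1n\sum_{l\ge1}\beta_l$ and $\tilde\beta_l=\beta_l-\bar\beta$. Inverting $G$ gives
$$\chi_0(0)\|R\beta\|_V^2=|\bar\beta|^2+\frac{\sum_{l\ge1}|\tilde\beta_l|^2}{\sqrt n+15\Gamma/4}+\frac{|\beta_0-\Gamma\bar\beta|^2}{\sqrt n+4\Gamma-\Gamma^2}. \tag{16}$$

For $l\ge1$ write $z^l=z^{l,0}$, and let $z^0$ be one of the trajectories $z^{0,j}$. We take
$$\zeta=\frac1n\sum_{l\ge1}(z^l-c_l),\qquad p=2,\qquad E_0=\frac{nq\rho^2}{2N}.$$
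At the final depth, let $\bar z^l$ be the mean of class $l$, and let $Q_l=\sum_j(z^{l,j}-\bar z^l)(z^{l,j}-\bar z^l)^\top$. Then $E=E_1+E_2+E_3$, where
$$\begin{aligned}2NE_1&=\sum_{l\ge1}\operatorname{tr}Q_l,\\2NE_2&=(q+1)\sum_{l\ge1}|\bar z^l-y^l|^2+N_0|z^0_\tau-y^0|^2,\\2NE_3&=\sum_j\big(|z^{0,j}_\tau-y^{0,j}|^2-|z^0_\tau-y^{0,j}|^2\big).\end{aligned}$$
If $\|v\|=O(\rho^2)$, the flow moves points by $O(\rho^2)$ and has a bounded Lipschitz constant. Hence $E=E_0+O(\rho^3)$, which is (T0).

### D.2 Proof of (T1)

**Positions.** Let $\delta_l=z^l-c_l-\zeta$ and $\beta_l=h_s(c_l+\zeta)$. We have $\sum_{l\ge1}\delta_l=0$ and $\delta(0)=O(\rho)$. By (14),
$$\delta_l'=-S_l\delta_l+\tilde\beta_l+O(\theta|\delta|+|\delta|^3),\qquad0\le l\le n. \tag{17}$$
Lemma 1, applied as long as $|\delta|\le\sqrt\epsilon$, gives $|\delta|_\infty+|\delta|_2\le C|h|_2+o(1)$ on all of $[0,\tau]$. Young's inequality in (17) then yields
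$$S_l|\delta_l|_2\le|\tilde\beta_l|_2+C\epsilon|h|_2+o(1). \tag{18}$$
Together with (16), this implies
$$\Big(\frac1n\sum_{l\ge1}\big(|\delta_l|_2^2+|\tilde\beta_l|_2^2\big)\Big)^{1/2}\le(C_*n^{-1/4}+C\epsilon)|h|_2+o(1).$$

For $l\ge1$, let $H_l$ be the maximum of $|D^2\hat v_s|$ on the segment $[c_l+\zeta,z^l]$. Since $D^2w(c_l)=0$,
$$H_l\le|D^2h_s(c_l+\zeta)|+C_*|\delta_l|+C\theta|\delta_l| .$$
By (15) and Cauchy–Schwarz,
$$\frac1n\sum_{l\ge1}\int_0^\tau\big(H_l+|\delta_l|+|\tilde\beta_l|\big)|\delta_l|\,ds=\mathcal R. \tag{19}$$

**Shapes.** For $l\ge1$, let $\Xi_l$ be the $q\times q$ matrix with columns $z^{l,j}-z^l$, and let $\varkappa=\max_l|\Xi_l|^2|\Xi_l^{-1}|$. For $u\in V$, define the secant matrix
$$\mathcal S_lu=\big[u(z^{l,j})-u(z^l)\big]_{j=1}^q\,\Xi_l^{-1}=Du(z^l)+O(\varkappa\|u\|_V).$$
Then $\Xi_l'=M_l\Xi_l$, where $M_l=\mathcal S_l\hat v=-\mathrm{Id}+O(\theta+|\delta|^2+(1+\theta)\varkappa)$.

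Lemma 1, applied as long as $\varkappa\le\sqrt\rho$, gives $|\Xi_l|\le C\rho e^{-0.9s}$ and $|\Xi_l^{-1}|\le C\rho^{-1}e^{1.1s}$. Therefore $\varkappa\le C\rho e^{-s/2}$ throughout.

In the same way, $|z^{0,j}-z^0|\le C\rho^3e^{-3.25s}$. The Jacobian bound in (T1) holds along all data trajectories, and along the $z^{0,j}$ it holds with rate $3.25$.

We have $|z^0_\tau|\le C(1+\tau)$. For any direction $u$, (7) gives $|\dot z^0|\le C|u|_1$ and
$$|\dot z^{0,j}_\tau-\dot z^0_\tau|\le C\rho^3(1+\tau)e^{-3.25\tau}|u|_1 .$$
Hence
$$|E_3|\le C\rho^3e^{-3\tau},\qquad|\dot E_3|\le C\rho^3e^{-3\tau}|u|_1. \tag{20}$$

**Volumes.** Let $\mathsf A$ and $\mathsf G$ be the arithmetic and geometric means of the $nq$ eigenvalues of $Q_1,\dots,Q_n$. Thus $\mathsf A=\rho^2E_1/E_0$.

The determinant of $Q_l$ is a fixed multiple of $(\det\Xi_l(\tau))^2$, and the analogue of $Q_l$ at depth $0$ is $\rho^2(\mathrm{Id}+o(1))$. Liouville's formula, followed by (14), (19) and (2), gives
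$$\frac12\log\frac{\mathsf G}{\rho^2}=\frac1{nq}\sum_{l\ge1}\int_0^\tau\operatorname{tr}M_l+o(1)=-\tau+\mathsf d+\mathcal R .$$
Consequently
$$\tau+\tfrac12\log(E_1/E_0)=\mathsf d+\tfrac12\log(\mathsf A/\mathsf G)+\mathcal R. \tag{21}$$
Since $\mathsf A\ge\mathsf G$, the right-hand side is at least $\mathsf d/2-o(1)$. In particular $E_1\ge\rho^2e^{-2\tau}/C$, so (20) implies
$$|E_3|\le C\rho e^{-\tau}E_1,\qquad|\dot E_3|\le C\rho e^{-\tau}E_1|u|_1. \tag{22}$$
As $E_2\ge0$, this proves (T1).

### D.3 Prescribing variations

The map that sends $u\in V$ to its values and Jacobians at the sites $c_l$ is onto. Indeed, its Gram matrix is block diagonal, with blocks proportional to $G\succ0$. The map
$$u\mapsto\big((u(z^l))_{l\ge0},(\mathcal S_lu)_{l\ge1}\big)$$
differs by $O(|\delta|+\varkappa)$ from the corresponding components of a translate of it. It therefore has a right inverse of norm at most $C$, continuous in $s$.

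We may thus prescribe the variations $\dot z^l=m_l$ for $l\ge0$ and $\dot\Xi_l=X_l\Xi_l$ for $l\ge1$, for any $H^1$ functions $m_l,X_l$ vanishing at $s=0$. By (7), a direction $\tilde u$ produces them exactly when its values and secant matrices take specified values, which satisfy
$$\begin{aligned}\tilde u(z^l)&=m_l'-D\hat v(z^l)m_l,\\\mathcal S_l\tilde u&=X_l'+X_lM_l-M_lX_l-D^2\hat v(z^l)[m_l,\cdot]+O\big((1+\theta)\varkappa(|X_l|+|m_l|)\big).\end{aligned}\tag{23}$$

From now on $\mathcal F\le1$ and $\tau\ge\epsilon^2/16$, so that $E\le C\rho^2e^{-2\tau}$.

### D.4 Proof of (T2)

We may assume $|f|_2\le1$. We use variations $(m,X)$ that vanish before $\tau-\tau_1$ and then grow linearly to final values $(m^*,X^*)$. By (23), they are realized with $|\tilde u|_2\le C_\epsilon(|m^*|+|X^*|)$.

First take $X^*=0$, $m_l^*=\bar z^l-y^l$ and $m_0^*=z^0_\tau-y^0$. Then $\dot E_1=0$ and $\dot E_2=2E_2$. By (8) and (22), $\sqrt{E_2}\le C_\epsilon E$. Thus $E=E_1(1+o(1))$.

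Next take $m^*=0$ and $X_l^*=Q_l/\mathsf A-\mathrm{Id}$. These matrices are bounded by $C$, and their traces sum to zero. Put $\Sigma=\sum_l\operatorname{tr}\big((X_l^*)^2\big)$. Then
$$\dot E_1=\frac{2E_1}{nq}\Sigma,\qquad|\dot E_2|\le C\sqrt{E_1E_2}=o(1)E,\qquad|\dot E_3|=o(1)E .$$
The leading terms of $\sum_l\operatorname{tr}\mathcal S_l\tilde u$ in (23) cancel. By (14),
$$|(\bar w,\tilde u)|\le C_\epsilon|\delta|_\infty+o(1)\le C_\epsilon|h|_2+o(1).$$
Now (7) gives $\Sigma\le C_\epsilon(|f|_2+|h|_2)+o(1)$.

If $\Sigma>1/4$, then (T2) follows from $\mathcal F\le1$. Otherwise we apply $-\log(1+x)\le-x+x^2$, valid for $|x|\le1/2$, to the eigenvalues of the $X_l^*$. This gives $\log(\mathsf A/\mathsf G)\le\Sigma$, and (T2) follows from (21).

### D.5 Proof of (T3)

Take $X_l=-s\,\mathrm{Id}$ and $m_l=-\delta_l+\iota_l$, where $\iota_l$ is chosen so that
$$m_l(0)=0,\qquad m_l(\tau)=-\tau(z^l_\tau-y^l).$$
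We have $|z^l_\tau-y^l|\le C\sqrt E\le C\rho e^{-\tau}$, and hence $\delta(\tau)=O(\rho)$. Both end values of $\iota$ are therefore $O(\rho)$. We take $\iota$ piecewise affine and supported within distance $\tau_1$ of the endpoints. Then $(1+\theta)(|\iota|+|\iota'|)=\mathcal N$.

At the final depth, $\dot z^{l,j}=-\tau(z^{l,j}-y^l)$ for $l\ge1$, and $\dot z^0=-\tau(z^0-y^0)$. Therefore
$$\dot E_1+\dot E_2=-2\tau(E_1+E_2). \tag{24}$$

By (17), the requirements (23) become
$$\tilde u(z^l)=-\tilde\beta_l+O(\theta|\delta|+|\delta|^3)+\mathcal N,\qquad|\mathcal S_l\tilde u+\mathrm{Id}|\le H_l|\delta_l|+\mathcal N .$$
Put $\nu_l=S_l\delta_l-\tilde\beta_l$ and $u^\flat_s=(R\nu_s)(\cdot-\zeta_s)$. By (14) and the local form of $R\nu$, the field $\bar w+u^\flat$ meets these requirements up to $C(\theta+|\delta|)|\delta|+\mathcal N$.

Let $u^\sharp$ be the correction given by the right inverse of D.3. Set $u=u^\flat+u^\sharp$ and $\tilde u=\bar w+u$. Then
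$$|u^\sharp|_2\le C\epsilon|h|_2+o(1),\qquad|\mathcal S_lu^\sharp|\le C_*\big(H_l+|\delta_l|+|\tilde\beta_l|\big)|\delta_l|+\mathcal N. \tag{25}$$

**First inequality.** Adding $u^\flat$ to $h$ changes only its orthogonal projection on the translated range of $R$. In (16), the effect is as follows:

- $\bar\beta$ is unchanged;
- $\tilde\beta_l$ is replaced by $\delta_l$ for $l\ge1$;
- $\beta_0-\Gamma\bar\beta$ is replaced by $\Gamma\delta_0-(\Gamma-1)\bar\beta$.

The second change is controlled by (18). For the third, (18) and $\Gamma\le4$ give
$$|\Gamma\delta_0-(\Gamma-1)\bar\beta|_2\le|\beta_0-\Gamma\bar\beta|_2+6|\bar\beta|_2+C\epsilon|h|_2+o(1).$$
The last denominator in (16) is at least $\sqrt n$. With (25), we obtain
$$|h+u|_2\le(1+6n^{-1/4}+C\epsilon)|h|_2+o(1)\le\tfrac{11}{10}|h|_2+o(1).$$

**Second inequality.** We have $u^\flat_s\perp\bar w_s$. By (14), (19) and (25),
$$(\bar w,u)=-\frac1{nq}\sum_{l\ge1}\int_0^\tau\operatorname{tr}\mathcal S_lu^\sharp+O\big((|\delta|_2+|\varkappa|_2)|u^\sharp|_2\big)=\mathcal R .$$
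Since $|\tilde u|_1\le C(1+\tau)$, equations (7), (22) and (24) give $(g,\bar w+u)=\tau+o(1)$. Hence
$$(f,\bar w+u)=-(\bar w,u)+o(1)\ge-\tfrac1{20}|h|_2^2-o(1),$$
which proves (T3).

Theorem 1 now applies. Along GD we have $E_2\le E\to0$ and $\tau\to\infty$, so every $z^{0,j}_\tau$ tends to $y^0$. Finally, configurations of distinct points are dense, so Lemma 2 gives $\inf L=0$. This proves Theorem 3. ∎
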